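\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\hh}{\widehat{h}_{\lambda,N}}
\newcommand{\RR}{\widehat{R}_{\lambda,N}}
\newcommand{\cc}{\widehat{\mathbf{c}}}
\newcommand{\Zn}{\mathbf{Z}^{(n)}}
\newcommand{\en}{\bm{\varepsilon}^{(n)}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\E}{\mathbb{E}}

\title{{\bf A short proof of the representation and convergence theorems
for the kernel learning of Poisson systems}}
\author{Claude}
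\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the closed-form expression and the
convergence rates obtained by Hu, Ortega, and Yin for the kernel estimator of a
Hamiltonian on a Poisson manifold. The error analysis rests on the sign of one
inner product, which bounds the whole reconstruction error in terms of a sample
mean. The rates then follow by computing the variance of that mean. The resulting
bounds hold for every sample size and every regularization parameter. They give
the faster of the two original rates without the coercivity condition and with
one derivative fewer on the kernel.
\end{abstract}

\tableofcontents

\section{Introduction}

Rigid bodies, point vortices, and many other conservative systems are described
by a Hamiltonian function on a Poisson manifold. When the bracket is known and
the Hamiltonian is not, one may try to estimate it from measurements of the
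vector field. Hu, Ortega, and Yin \cite{HOY} do this with a kernel ridge
regression, extending their Euclidean work \cite{HOY0}. Their main result is that
the estimator has a chart-independent closed form \cite[Theorem 3.13]{HOY} and
converges to the Hamiltonian at an explicit rate \cite[Theorem 4.8]{HOY}. Both
statements depend on a reproducing property for differentials
\cite[Theorem 3.3]{HOY}.

In \cite{HOY}, the reproducing property comes from a weak compactness argument
and a third-order expansion of the kernel. The closed form is extracted from an
operator representation by means of an invariant subspace. For the rates, the
error is split into three parts, which are handled with a concentration
inequality in Hilbert spaces, the Hanson--Wright inequality, and estimates taken
from \cite{HOY0}.

A shorter proof can be assembled from the literature on kernel methods.
Reproducing properties for partial derivatives are proved in \cite{Zhou,SC,EGR},
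and the representer theorem for bounded linear observations goes back to
Kimeldorf and Wahba \cite{KW}; see \cite{FT} for a recent account. For rates in
the RKHS norm, the shortest argument that we know, and the closest to ours, is
that of Smale and Zhou \cite{SZ} for ordinary regression. They compare the
estimator with the minimizer of the regularized statistical risk through the
resolvent of an empirical operator, and then compare that minimizer with the
target. The recent papers \cite{HO,HMOV} also separate estimation and
approximation errors, and reach the exponent of Corollary \ref{cor:rates} below
for related Euclidean problems. That exponent is therefore not a novelty of the
present work. An elementary analysis of the prediction risk, which is a weaker
measure of error, is given in \cite{MR}.

This paper gives {\it a direct proof of all three theorems, in which the
estimator is compared with the true Hamiltonian in a single step}. Two ideas
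account for its brevity.

First, difference quotients of kernel sections only need to be bounded. Their
convergence in the RKHS, which is the laborious step in \cite{HOY,SC}, is never
used. The bound passes to the whole RKHS by the density argument that is
commonly used to prove continuity of its elements \cite{CS}.

Second, the estimator is the fixed point of an explicit affine map $F$, and it
lies in the ball with diameter $[h,F(h)]$ for every $h$. This is a form of the
monotonicity of the gradient of a convex loss \cite{Minty}, and such balls are
used in optimization to locate minimizers \cite{OSST,OST}. Our observation is
that, for $h=H-\lambda u$, {\it both} ends of the diameter can be made close to
the true Hamiltonian $H$, because $F(h)$ is then a sample mean whose expectation
is controlled by the free function $u$. What remains is a variance computation,
as in Maurey's empirical method \cite{Pisier}. A related link between noiseless
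kernel regression and approximation by random features is found in \cite{LPW}.

\paragraph{Main Results.}
Let $P$ be a $d$-dimensional Poisson manifold with a Riemannian metric $g$, and
let $\HK$ be the reproducing kernel Hilbert space (RKHS) of a Mercer kernel $K$
on $P$. From the observations
\begin{equation}\label{data}
\mathbf{X}^{(n)}=X_H(\Zn)+\en\in T_{\Zn}P,\qquad n=1,\ldots,N,
\end{equation}
and a parameter $\lambda>0$, the {\bfi structure-preserving kernel estimator}
$\hh$ is defined as the minimizer over $\HK$ of
\begin{equation}\label{risk}
\RR(h):=\frac1N\sum_{n=1}^N\big\|X_h(\Zn)-\mathbf{X}^{(n)}\big\|_g^2
+\lambda\|h\|^2 .
\end{equation}
Norms and inner products without a subscript are those of $\HK$. The paper is
organized as follows.

\begin{enumerate}[leftmargin=*]
\item Section \ref{sec:pre} fixes the geometric notation.

\item Section \ref{sec:rep} proves the differential reproducing property of
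every order (Theorem \ref{thm:rep}) and the closed form of $\hh$ (Theorem
\ref{thm:closed}). The latter holds for any $C^2$ kernel, with no boundedness or
completeness hypothesis.

\item Section \ref{sec:err} bounds the error under the source condition
$H=Q^\gamma\psi$ of \cite{HOY}. With a constant $L$ determined by the kernel and
the geometry, Theorem \ref{thm:main} states that
\[
\E\|\hh-H\|^2\le\Big(\lambda^2+\frac{L^4}{N}\Big)^{\gamma}\|\psi\|^2
+\frac{d\sigma^2L^2}{\lambda^2N},
\]
and gives a corresponding bound with high probability. For $\lambda$ of order
$N^{-\alpha}$ and $0<\alpha<\frac12$, this yields the rate
$N^{-\min\{\alpha\gamma,\frac12(1-2\alpha)\}}$. Proposition \ref{prop:const}
recovers the two inequalities of \cite[Theorem 4.8]{HOY} with their printed
constants, for $H\ne0$ and large $N$.

\item Section \ref{sec:ex} solves one example exactly. It shows that these last
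two qualifications are necessary: without them, the first printed inequality is
false.
\end{enumerate}

The proofs use only calculus, basic probability, the Riesz and spectral
theorems, and the existence of $\HK$.

\section{Preliminaries on Poisson systems and differentials}\label{sec:pre}

\noindent{\bf Hamiltonian vector fields.}\quad
All manifolds are smooth and second countable. Let $B$ be the Poisson tensor of
$P$ and let $J:=B^\sharp\circ g^\flat:TP\to TP$ be the {\bfi compatible
structure}. The Hamiltonian vector field of $h\in C^1(P)$ is
$X_h=B^\sharp(\mathbf{d}h)=J\nabla h$. Since $B$ is antisymmetric, $J$ is
skew-adjoint with respect to $g$, and hence
\begin{equation}\label{skew}
g(X_h(z),v)=\mathbf{d}h(z)\cdot(-Jv),\qquad z\in P,\ v\in T_zP.
\end{equation}

\noindent{\bf High-order differentials.}\quad
For a manifold $M$, put $T^0M=M$ and $T^{k+1}M=T(T^kM)$. The {\bfi
differentials} $D^kf:T^kM\to\mathbb{R}$ of a sufficiently regular function $f$
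are defined by $D^0f=f$ and
\[
D^{k+1}f(\dot c(0))=\frac{d}{dt}\Big|_{t=0}D^kf(c(t)),
\]
where $c$ is any smooth curve in $T^kM$. A $C^k$ function $f$ is $C^{k+1}$
exactly when $D^kf$ is $C^1$. For a function $K$ on $M\times M$, the function
$D^{(k,l)}K:T^kM\times T^lM\to\mathbb{R}$ is obtained by applying $D^k$ in the
first variable and $D^l$ in the second.

\section{Kernel regression on Poisson manifolds}\label{sec:rep}

We first show that differentials are bounded functionals on $\HK$. The closed
form of the estimator then follows by completing a square.

\subsection{Differentials in an RKHS}

A Mercer kernel is a symmetric positive semidefinite function
$K:M\times M\to\mathbb{R}$. Its RKHS contains the sections $K_x=K(x,\cdot)$ and
satisfies $f(x)=\langle f,K_x\rangle$. In particular, the span $\mathcal{H}_0$
of the sections is dense in $\HK$.

\begin{theorem}[{\bf Differential reproducing property}]\label{thm:rep}
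Let $K\in C^{2s}(M\times M)$ be a Mercer kernel and let $0\le k\le s$. Then
$\HK\subset C^k(M)$. For every $w\in T^kM$, the function
$K_w:=D^{(k,0)}K(w,\cdot)$ belongs to $\HK$, and
\begin{equation}\label{rep}
D^kf(w)=\langle f,K_w\rangle\qquad\text{for all } f\in\HK .
\end{equation}
\end{theorem}

\begin{proof}
For $k=0$, \eqref{rep} is the reproducing property, and $f$ is continuous
because $\|K_x-K_y\|^2=K(x,x)-2K(x,y)+K(y,y)$. Assume the statement for some
$k<s$. Taking $f=K_{w'}$ in \eqref{rep} gives
$\langle K_{w'},K_w\rangle=D^{(k,k)}K(w',w)$. Hence, for any smooth curve $c$
in $T^kM$,
\[
|D^kf(c(t))-D^kf(c(0))|^2\le\|f\|^2\|K_{c(t)}-K_{c(0)}\|^2
=\|f\|^2\int_0^t\!\!\int_0^tD^{(k+1,k+1)}K(\dot c(a),\dot c(b))\,da\,db .
\]
If $f\in\mathcal{H}_0$, then $f$ is $C^{2s}$, so we may divide by $t^2$ and let
$t\to0$ to obtain
\begin{equation}\label{bound}
|D^{k+1}f(w)|^2\le\|f\|^2\,D^{(k+1,k+1)}K(w,w),\qquad w\in T^{k+1}M .
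\end{equation}
For a general $f\in\HK$, choose $f_j\in\mathcal{H}_0$ with $f_j\to f$. Then
$D^kf_j\to D^kf$ pointwise by \eqref{rep}, and the sequence $D^{k+1}f_j$ is
uniformly Cauchy on compact sets by \eqref{bound}. Termwise differentiation in
charts shows that $D^kf$ is $C^1$ and that $D^{k+1}f=\lim_jD^{k+1}f_j$. Thus
\eqref{bound} holds on all of $\HK$, and the functional $f\mapsto D^{k+1}f(w)$
has a Riesz representative. The value of that representative at $x$ is its
inner product with $K_x$, which is $D^{k+1}K_x(w)=D^{(k+1,0)}K(w,x)$.
\end{proof}

\begin{remark}\normalfont
The embedding into $C_b^s(M)$ in \cite[Theorem 3.3 (iii)]{HOY} follows from
\eqref{rep} and the Cauchy--Schwarz inequality. Given Riemannian metrics on the
manifolds $T^{k-1}M$, let $b_k$ be the supremum of $D^{(k,k)}K(w,w)$ over unit
vectors $w\in T^kM$, and let $b_0=\sup_xK(x,x)$. Then
$\|D^kf\|_\infty\le\sqrt{b_k}\,\|f\|$, so that
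$\|f\|^2_{C_b^s}\le(s+1)(b_0+\cdots+b_s)\|f\|^2$.
\end{remark}

\subsection{The closed form of the estimator}

From now on, $K\in C^2(P\times P)$ is a Mercer kernel. For $v\in T_zP$, define
$\phi(v):=K_{-Jv}\in\HK$, which is linear in $v$. By \eqref{skew} and
\eqref{rep},
\begin{equation}\label{phi}
\langle h,\phi(v)\rangle=g(X_h(z),v)\qquad\text{for all } h\in\HK .
\end{equation}
Taking $h=K_y$ shows that $\phi(v)$ is the function
$y\mapsto g(X_{K_y}(z),v)$.

Equip $T_{\mathbf{Z}_N}P:=\prod_nT_{\Zn}P$ with the product inner product
$g_N$, and write $\mathbf{X}_N:=(\mathbf{X}^{(n)})_n$ for the data. By
\eqref{phi}, the sampling map $Sh:=X_h(\mathbf{Z}_N):=(X_h(\Zn))_n$ is bounded,
with adjoint
\[
S^*\mathbf{c}=\sum_{n=1}^N\phi(c_n)
=g_N\big(\mathbf{c},X_{K_\cdot}(\mathbf{Z}_N)\big).
\]
The {\bfi generalized differential Gram matrix} of \cite{HOY}, defined by
$G_N\mathbf{c}:=X_{g_N(\mathbf{c},X_{K_\cdot}(\mathbf{Z}_N))}(\mathbf{Z}_N)$,
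is therefore $SS^*$. It is thus symmetric and positive semidefinite, and
$G_N+\lambda NI$ is invertible.

\begin{theorem}[{\bf Differential Representer Theorem}]\label{thm:closed}
For every $\lambda>0$, the functional \eqref{risk} has exactly one minimizer in
$\HK$, namely
\[
\hh=g_N\big(\cc,X_{K_\cdot}(\mathbf{Z}_N)\big),\qquad
\cc=(G_N+\lambda NI)^{-1}\mathbf{X}_N .
\]
\end{theorem}

\begin{proof}
Define $\hh:=S^*\cc$. The equation for $\cc$ reads
\begin{equation}\label{resid}
\mathbf{X}_N-S\hh=\lambda N\,\cc .
\end{equation}
In the expansion of $\RR(\hh+f)$, the terms linear in $f$ are therefore
$-2\lambda g_N(\cc,Sf)+2\lambda\langle S^*\cc,f\rangle=0$. Hence
$\RR(\hh+f)-\RR(\hh)=\frac1N\|Sf\|_{g_N}^2+\lambda\|f\|^2$, which is positive
for $f\neq0$.
\end{proof}

\section{Reconstruction error analysis}\label{sec:err}

Let the data be given by \eqref{data} with $H\in\HK$. To each $u\in\HK$ we
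associate the sample mean
\[
\Wb(u):=\frac1N\sum_{n=1}^NW_n(u),\qquad
W_n(u):=\phi\big(X_u(\Zn)+\lambda^{-1}\en\big).
\]
The analysis rests on the following deterministic inequality.

\begin{lemma}[{\bf Two-point inequality}]\label{lem:key}
For every realization of the data and every $u\in\HK$,
\[
\|\hh-H\|^2\le\lambda^2\|u\|^2+\|\Wb(u)-H\|^2 .
\]
\end{lemma}

\begin{proof}
Let $F(h):=(\lambda N)^{-1}S^*(\mathbf{X}_N-Sh)$. Then $F(\hh)=\hh$ by
\eqref{resid}, and $F(H-\lambda u)=\Wb(u)$ by \eqref{data}. The vectors
$a:=H-\lambda u-\hh$ and $b:=\Wb(u)-\hh$ thus satisfy
$b=-(\lambda N)^{-1}S^*Sa$, so that $\langle a,b\rangle\le0$. With $e:=\hh-H$,
\[
\lambda^2\|u\|^2+\|\Wb(u)-H\|^2=\|e+a\|^2+\|e+b\|^2
=\|e\|^2+\|e+a+b\|^2-2\langle a,b\rangle\ge\|e\|^2. \qedhere
\]
\end{proof}

The next assumption is in force for the rest of the paper.

\begin{assumption}\label{ass}
{\bf (i)} There are constants $C,\kappa>0$ such that $\|Jv\|_g\le C\|v\|_g$ and
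$D^{(1,1)}K(v,v)\le\kappa^2\|v\|_g^2$ for all $v\in TP$. We put $L:=\kappa C$.

\noindent{\bf (ii)} The pairs $(\Zn,\en)$ are independent, each $\Zn$ has law
$\mu$, $\E[\en\mid\Zn]=0$, and $\E\|\en\|_g^2\le d\sigma^2$.
\end{assumption}

This covers the setting of \cite{HOY}. There, the bound on $J$ is Assumption
3.7, the kernel is in $C_b^3$ with
$\|D^{(1,1)}K\|_\infty\le\|K\|_{C_b^2}=\kappa^2/2$, and the noise has
covariance $\sigma^2I_d$. We say that the noise is {\bfi sub-Gaussian} with
parameter $\tau$ if, in addition,
\[
\E\big[e^{g(v,\en)}\mid\Zn=z\big]\le e^{\tau^2\|v\|_g^2/2}
\qquad\text{for all $n$, $\mu$-almost all $z$, and all } v\in T_zP .
\]
Gaussian noise with covariance $\sigma^2I_d$ has this property with
$\tau=\sigma$.

The space $\HK$ is separable because $x\mapsto K_x$ is continuous. The map
$\phi:TP\to\HK$ is continuous because
$\langle\phi(v),\phi(v')\rangle=D^{(1,1)}K(Jv,Jv')$. All the random elements
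below are therefore measurable. Assumption \ref{ass} (i) and \eqref{phi} give
\begin{equation}\label{L}
\|\phi(v)\|\le L\|v\|_g,\qquad \|X_u(z)\|_g\le L\|u\| .
\end{equation}
As in \cite{HOY}, let $Qu:=\int_P\phi(X_u(z))\,d\mu(z)$. This operator is
bounded, self-adjoint, and positive semidefinite, since
$\langle Qu,f\rangle=\int_Pg(X_u,X_f)\,d\mu$.

\begin{lemma}[{\bf Fluctuations of the sample mean}]\label{lem:mean}
Fix $u\in\HK$.
\begin{description}
\item[(i)] $\E\Wb(u)=Qu$ and
$\E\|\Wb(u)-Qu\|^2\le\frac1N\big(L^4\|u\|^2+d\sigma^2L^2/\lambda^2\big)$.
\item[(ii)] If the noise is sub-Gaussian and $0<\delta<1$, then with
probability at least $1-\delta$,
\[
\|\Wb(u)-Qu\|\le\frac{\ell}{\sqrt N}
\Big(L^2\|u\|+\frac{\sqrt d\,\tau L}{\lambda}\Big),
\qquad \ell:=\sqrt{8\log(2/\delta)} .
\]
\end{description}
\end{lemma}

\begin{proof}
The $W_n(u)$ are independent, so their variances add. Since the noise is
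conditionally centered, each of them has mean $Qu$ and, by \eqref{L}, second
moment at most $L^2(L^2\|u\|^2+d\sigma^2/\lambda^2)$. This proves (i). Part
(ii) is the usual exponential version of (i), and is proved in Appendix
\ref{app}.
\end{proof}

\begin{theorem}[{\bf Bounds for the total reconstruction error}]\label{thm:main}
Suppose that $H$ satisfies the {\bfi source condition} $H=Q^\gamma\psi$, with
$\psi\in\HK$ and $0<\gamma<1$. Then, for all $N\ge1$ and $\lambda>0$,
\begin{equation}\label{ms}
\E\|\hh-H\|^2\le\Big(\lambda^2+\frac{L^4}{N}\Big)^{\gamma}\|\psi\|^2
+\frac{d\sigma^2L^2}{\lambda^2N}.
\end{equation}
If the noise is sub-Gaussian and $0<\delta<1$, then with probability at least
$1-\delta$,
\begin{equation}\label{hp}
\|\hh-H\|\le\sqrt2\,\Big(\lambda+\frac{\ell L^2}{\sqrt N}\Big)^{\gamma}\|\psi\|
+\frac{\ell\sqrt d\,\tau L}{\lambda\sqrt N}.
\end{equation}
\end{theorem}

\begin{proof}
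Let $\nu$ be the spectral measure of $Q$ associated with $\psi$, whose total
mass is $\|\psi\|^2$. Given $\rho>0$, take $u:=q(Q)\psi$, where
$q(t)=t^{\gamma-1}$ for $t>\rho$ and $q(t)=0$ otherwise. Then
\begin{equation}\label{cut}
\|Qu-H\|^2+\rho^2\|u\|^2
=\rho^{2\gamma}\left(\int_{t\le\rho}(t/\rho)^{2\gamma}\,d\nu
+\int_{t>\rho}(\rho/t)^{2-2\gamma}\,d\nu\right)\le\rho^{2\gamma}\|\psi\|^2 .
\end{equation}
Taking expectations in Lemma \ref{lem:key} and using Lemma \ref{lem:mean} (i),
we get
\begin{equation}\label{oracle}
\E\|\hh-H\|^2\le\|Qu-H\|^2+\Big(\lambda^2+\frac{L^4}N\Big)\|u\|^2
+\frac{d\sigma^2L^2}{\lambda^2N}.
\end{equation}
The choice $\rho^2=\lambda^2+L^4/N$ gives \eqref{ms}. For \eqref{hp}, choose
$\rho=\lambda+\ell L^2/\sqrt N$. On the event in Lemma \ref{lem:mean} (ii),
Lemma \ref{lem:key} gives
\[
\|\hh-H\|\le\lambda\|u\|+\|\Wb(u)-H\|
\le\|Qu-H\|+\rho\|u\|+\frac{\ell\sqrt d\,\tau L}{\lambda\sqrt N},
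\]
and $\|Qu-H\|+\rho\|u\|\le\sqrt2\,\rho^\gamma\|\psi\|$ by \eqref{cut}.
\end{proof}

The PAC bound for a fixed regularization parameter \cite[Theorem 4.6]{HOY}
follows from \eqref{ms} and Markov's inequality: if
$\lambda^{2\gamma}\|\psi\|^2<\delta\epsilon^2$, then
$\mathbb{P}(\|\hh-H\|>\epsilon)<\delta$ for all large $N$. To obtain rates, let
$\lambda$ be of order $N^{-\alpha}$, that is,
\begin{equation}\label{scale}
c_1N^{-\alpha}\le\lambda\le c_2N^{-\alpha}\qquad\text{for some } c_1,c_2>0 .
\end{equation}

\begin{corollary}[{\bf Convergence rates}]\label{cor:rates}
Assume the source condition and \eqref{scale} with $0<\alpha<\frac12$. For all
$N\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,
\[
\|\hh-H\|\le C_\delta\,N^{-\min\{\alpha\gamma,\frac12(1-2\alpha)\}},\qquad
C_\delta=\frac1{\sqrt\delta}\Big((c_2+L^2)^\gamma\|\psi\|
+\frac{\sqrt d\,\sigma L}{c_1}\Big).
\]
For sub-Gaussian noise one may take
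$C_\delta=\sqrt2\,(c_2+\ell L^2)^\gamma\|\psi\|+\ell\sqrt d\,\tau L/c_1$, which
is $O(\sqrt{\log(2/\delta)})$.
\end{corollary}

\begin{proof}
Insert \eqref{scale} and $N^{-1/2}\le N^{-\alpha}$ into \eqref{ms} and
\eqref{hp}, and apply Markov's inequality to the former.
\end{proof}

In \cite[Theorem 4.8]{HOY}, this rate is obtained under the {\bfi coercivity
condition}, which requires that $\langle Qh,h\rangle\ge c_0\|h\|^2$ for some
$c_0>0$ and all $h\in\HK$. Without it, the rate given there is the slower
$N^{-\min\{\alpha\gamma,\frac12(1-3\alpha)\}}$, for $\alpha<\frac13$. Corollary
\ref{cor:rates} contains both rates. Its constants differ from those printed in
\cite{HOY}, and the only purpose of the next proposition is to recover the
latter as well.

\begin{proposition}[{\bf The constants for large samples}]\label{prop:const}
Assume the source condition and \eqref{scale}, and suppose that either
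\begin{description}
\item[(i)] $0<\alpha<\frac13$ and $r=\min\{\alpha\gamma,\frac12(1-3\alpha)\}$, or
\item[(ii)] $0<\alpha<\frac12$, $r=\min\{\alpha\gamma,\frac12(1-2\alpha)\}$, and
the coercivity condition holds.
\end{description}
Then $N^r\|\hh-H\|\to0$ in probability. Hence, given any $C'>0$ and
$0<\delta<1$, the bound $\|\hh-H\|\le C'N^{-r}$ holds with probability at least
$1-\delta$ for each sufficiently large $N$. This applies to both constants in
\cite[Theorem 4.8]{HOY}, which are positive when $H\neq0$.
\end{proposition}

\begin{proof}
{\bf (i)} By dominated convergence, the integrals in \eqref{cut} tend to $0$ as
$\rho\to0$. Hence \eqref{oracle} gives
$\E\|\hh-H\|^2=o(N^{-2\alpha\gamma})+O(N^{-(1-2\alpha)})=o(N^{-2r})$.

\noindent{\bf (ii)} If $f_1,\ldots,f_k\in\HK$ are orthonormal, then
\eqref{phi}, \eqref{L}, and Bessel's inequality give
$\sum_j\|X_{f_j}(z)\|_g^2\le dL^2$. Integration yields $kc_0\le dL^2$, so $\HK$
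is finite-dimensional. Thus $S^*S/N$ is an average of $N$ bounded IID matrices
with mean $Q$, and $\|S^*S/N-Q\|=O_{\mathbb{P}}(N^{-1/2})$. Since Lemma
\ref{lem:key} is deterministic, we may apply it to the random element
$u:=Q^{-1}(H-\Wb(0))$, which is $O_{\mathbb{P}}(1)$ by Lemma \ref{lem:mean}
(i). As $\Wb(u)-H=(S^*S/N-Q)u$, we obtain
$\|\hh-H\|=O_{\mathbb{P}}(N^{-\alpha})$, and $\alpha>r$.
\end{proof}

\section{A test example}\label{sec:ex}

Let $P=\mathbb{R}^2$ with the canonical bracket and the Euclidean metric, let
$K(x,y)=e^{-|x-y|^2/2}$, and let $\mu$ be the point mass at $0$. Then $\phi$ is
an isometry on $T_0P$, and $Q$ is the orthogonal projection onto $\phi(T_0P)$.
For $v\in T_0P$, the Hamiltonian $H=\phi(v)$ satisfies $X_H(0)=v$ and the source
condition with $\psi=H$. Writing $\bar{\bm\varepsilon}=\frac1N\sum_n\en$,
Theorem \ref{thm:closed} gives
\[
\hh=\frac{\phi(v+\bar{\bm\varepsilon})}{1+\lambda},\qquad
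\|\hh-H\|=\frac{|\bar{\bm\varepsilon}-\lambda v|}{1+\lambda}.
\]

\noindent{\bf Analysis.}\quad
The first constant printed in \cite[Theorem 4.8]{HOY} does not involve
$\sigma$, and in this example it is proportional to $|v|$. With standard
Gaussian noise and any fixed $N$ and $\delta$, the corresponding inequality
fails when $|v|$ is zero or sufficiently small. It can therefore only be
understood for $H\ne0$ and large $N$, as in Proposition \ref{prop:const}, which
needs no tail condition on the noise.

The case $v=0$, $N=1$ also shows that a bound of order $\sqrt{\log(2/\delta)}$
valid for all $N$ and $\delta$ forces the noise to have sub-Gaussian tails. That
hypothesis therefore cannot be removed from \eqref{hp}. It is implicit in
\cite{HOY} through the use of the Hanson--Wright inequality.

\section{Conclusion}

The closed form and the convergence rates both come from the residual equation
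\eqref{resid}. It cancels the linear terms of the risk in Theorem
\ref{thm:closed}, and it fixes the sign of the inner product in Lemma
\ref{lem:key}. Table \ref{tab} compares the ingredients of the available proofs.

The relation with \cite{SZ} is as follows. For the particular choice
$u=(Q+\lambda I)^{-1}H$, the point $H-\lambda u$ is the minimizer of the
regularized statistical risk, and $\lambda(\Wb(u)-Qu)$ is the analogue of the
centered average estimated there. Lemma \ref{lem:key} removes the need to solve
that second minimization problem, to invert an empirical operator on $\HK$, and
to bound two errors separately. It also leaves $u$ free. As a result,
\eqref{ms} remains bounded as $\lambda\to0$ when $\sigma=0$, which is the noise
level of the rigid body experiment in \cite{HOY}.

\begin{table}[ht]\small\centering
\caption{Ingredients of the three proofs}\label{tab}\medskip
\renewcommand{\arraystretch}{1.25}
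\begin{tabular}{p{2.1cm}|p{4.1cm}|p{4.1cm}|p{3.4cm}}
\hline
& Original proof \cite{HOY} & Adapting \cite{SC,KW,SZ} & This paper\\
\hline
Reproducing property & Weak compactness and a third-order expansion
& Cauchy property of difference quotients & One bound and density\\
\hline
Closed form & Operator formula and an invariant subspace
& Orthogonal projection and a linear system & Completing a square\\
\hline
Error bound & Three errors and two auxiliary functions
& Two errors, one auxiliary minimizer, and a random resolvent
& Sign of one inner product and a spectral cutoff\\
\hline
\end{tabular}
\end{table}

\appendix
\section{Appendix}

\subsection{The proof of Lemma \ref{lem:mean} (ii)}\label{app}

We use the hyperbolic cosine method of Pinelis and Sakhanenko \cite{PS}. The
function $r\mapsto\cosh\sqrt r$ is convex on $[0,\infty)$, because its power
series has positive coefficients. Write $W_n=W_n(u)$ and
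$m:=L^2\|u\|+\sqrt d\,\tau L/\lambda$. We may assume that $m>0$, since otherwise
every $W_n$ vanishes.

\medskip
\noindent{\bf Step 1:} One summand. Condition on $\Zn$, and let $\varepsilon_i$
be the coordinates of $\en$ in an orthonormal basis. By the convexity just
noted, $\cosh(t\|\en\|_g)\le\frac1d\sum_i\cosh(t\sqrt d\,\varepsilon_i)$. Hence
$\E\cosh(t\|\en\|_g)\le e^{d\tau^2t^2/2}$. By \eqref{L},
\[
\|W_n\|\le\theta m+(1-\theta)\,\frac{m\|\en\|_g}{\sqrt d\,\tau},\qquad
\theta:=\frac{L^2\|u\|}{m}\in[0,1],
\]
where the second term is omitted if $\tau=0$. Since $\cosh$ is convex and
$\cosh x\le e^{x^2/2}$, we conclude that $\E\cosh(t\|W_n\|)\le e^{m^2t^2/2}$
for all $t>0$.

\medskip
\noindent{\bf Step 2:} The sum. For $x,y\in\HK$ with given norms, the convexity
of $\cosh\sqrt r$ shows that $\cosh\|x+y\|+\cosh\|x-y\|$ increases with
$|\langle x,y\rangle|$. By the Cauchy--Schwarz inequality,
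\[
\tfrac12\big(\cosh\|x+y\|+\cosh\|x-y\|\big)\le\cosh\|x\|\cosh\|y\| .
\]
Let $(W_n')$ be an independent copy of $(W_n)$. We use Jensen's inequality to
replace each $Qu$ by $W_n'$, and then apply the last inequality to the
independent symmetric summands $W_n-W_n'$, one at a time. This gives
\[
\E\cosh\Big(t\Big\|\sum_n(W_n-Qu)\Big\|\Big)
\le\prod_n\E\cosh\big(t\|W_n-W_n'\|\big)
\le\prod_n\E\cosh\big(2t\|W_n\|\big)\le e^{2Nm^2t^2}.
\]
Markov's inequality with $t=r/(4m^2)$ yields
$\mathbb{P}(\|\Wb(u)-Qu\|>r)\le2e^{-Nr^2/(8m^2)}$. The right-hand side equals
$\delta$ for $r=\ell m/\sqrt N$. \qed

\end{document}
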